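\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vzero}{\bm{0}}

\title{The Square of $\ell_1/\ell_2$ Norms: An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Prater-Bennette, Shen and Tripp proposed a linearized Dinkelbach scheme for sparse recovery with the squared $\ell_1/\ell_2$ ratio. They proved that its iterates, if bounded, converge to a stationary point. Their proof relies on the Kurdyka--\L{}ojasiewicz property of semialgebraic functions and on an abstract convergence theorem for nonsmooth descent methods.

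We give a short, self-contained proof of the same theorem, for noiseless and noisy data and for sensing matrices of any rank. The iterates are sorted by their sign patterns, and each pattern is handled with the Cauchy--Schwarz inequality and one Lagrange multiplier. For noiseless data, the proof also shows that a bounded sequence reaches its limit in finitely many steps.
\end{abstract}

\section{Introduction}

In compressive sensing, one looks for a sparse vector in the set
\[
S=\{\vx\in\R^n:\|\mA\vx-\vb\|_2\le\epsilon\},
\]
where $\mA\in\R^{m\times n}$ is the sensing matrix, $\vb\in\R^m$ contains the measurements, and $\epsilon\ge0$ is the noise level. Counting nonzero entries leads to an intractable problem, so the count is usually replaced by a continuous measure of sparsity. Jia, Prater-Bennette, Shen and Tripp \cite{JPST} studied the \textbf{$\bm{\tau_2}$-model}
\begin{equation}\label{model}
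\inf\left\{\tau_2(\vx)=\frac{\|\vx\|_1^2}{\|\vx\|_2^2}:\ \vx\in S\right\}
\end{equation}
and designed a linearized version of Dinkelbach's procedure for it. Their main result \cite[Theorem~2]{JPST} says that every bounded sequence of iterates converges to a stationary point.

The difficulty in this theorem is to show that there is only one cluster point. The proof in \cite{JPST} uses a descent estimate, a formula for the limiting subdifferential of the objective, and a Lipschitz bound for the map $\vx\mapsto\tau_2(\vx)\vx$. It then invokes two general results: the Kurdyka--\L{}ojasiewicz (KL) inequality for nonsmooth semialgebraic functions (see \cite{BDL}), and the convergence theorem of Attouch, Bolte and Svaiter \cite{ABS}. Zeng, Yu and Pong \cite{ZYP} had taken this route for an $\ell_1/\ell_2$ scheme from \cite{WYRL}, and later work on related ratio models also relies on the KL property \cite{ZCLZ,ZHW}. We know of no earlier proof of the theorem that avoids it.

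Quadratic structure has often been used to obtain more explicit arguments. Examples are the error bound of Luo and Tseng \cite{LT} and the analysis of difference-of-convex iterations for the trust-region subproblem \cite{LPY,TY}. Closest to our setting, \cite[Theorem~4.4]{ZYP} obtains the KL exponent $1/2$ for the noiseless $\ell_1/\ell_2$-model by passing to the piecewise quadratic function $\|\vx\|_1^2-\alpha\|\vx\|_2^2$. We use the same function. A curved constraint is more delicate: already for a quadratic function on a sphere or a ball, the exponent can be $3/4$ \cite{GLCY,JL}.

Our approach makes it unnecessary to study such degenerate points. Consider the iterates that share one sign pattern. If they have a single cluster point, they converge, and no estimate is needed. If they have two, both are critical points of the same quadratic Lagrangian. The chord joining them then controls the multipliers, and the steps leading to these iterates are bounded by a geometric sequence. There are finitely many sign patterns, and the theorem follows. No result from the papers above is used in the proof.

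Section~\ref{sec:procedure} recalls the scheme and its descent property. Section~\ref{sec:pattern} treats one sign pattern, and Section~\ref{sec:convergence} deduces the theorem. Section~\ref{sec:conclusion} contains closing remarks.

\section{The Linearized Dinkelbach Procedure}\label{sec:procedure}

For $\vx\in\R^n$, we write $\supp(\vx)$ for its support and $\sgn(\vx)\in\{-1,0,1\}^n$ for its sign pattern. The pseudo-inverse of a matrix $\mH$ is $\mH^\dagger$. As in \cite[Section~2]{JPST}, the set $S$ is nonempty and does not contain the origin, where $\tau_2$ is undefined. Thus $0\le\epsilon<\|\vb\|_2$.

Let $G$ be equal to $\tau_2$ on $S$ and to $+\infty$ elsewhere. A point $\vz\in S$ is \emph{stationary} if $\vzero$ belongs to the limiting subdifferential of $G$ at $\vz$. We shall verify the condition
\begin{equation}\label{eq:stationary}
\liminf_{\vx\to\vz,\ \vx\ne\vz}\frac{G(\vx)-G(\vz)}{\|\vx-\vz\|_2}\ge0 .
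\end{equation}
By definition, it places $\vzero$ in the regular subdifferential, and hence in the limiting one.

The scheme of \cite{JPST} starts from $\vx^{(0)}\in S$. With $\alpha^{(k)}=\tau_2(\vx^{(k)})$, it chooses, for $k\ge1$,
\begin{equation}\label{scheme}\tag{$L_k$}
\vx^{(k)}\in\argmin\left\{\|\vx\|_1^2-2\alpha^{(k-1)}\langle\vx^{(k-1)},\vx\rangle:\ \vx\in S\right\}.
\end{equation}
A minimizer exists by coercivity, and any minimizer may be chosen. From now on we assume that $\|\vx^{(k)}\|_2\le M$ for all $k$, and we put $d_k=\|\vx^{(k)}-\vx^{(k-1)}\|_2$.

The first item of the next lemma is the descent estimate from the proof of \cite[Lemma~1]{JPST}, which we derive again.

\begin{lemma}\label{lem:descent}
The iterates have the following two properties.
\begin{itemize}
\item[(i)] The sequence $\{\alpha^{(k)}\}$ is nonincreasing, with limit $\alpha\ge1$. The gaps $r_k=\alpha^{(k)}-\alpha$ satisfy
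\begin{equation}\label{eq:descent}
d_k^2\le M^2(r_{k-1}-r_k).
\end{equation}
In particular, $d_k\to0$.
\item[(ii)] If $\{\vx^{(k)}\}$ converges, then its limit is a stationary point of $G$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\vx,\vy\in S$, set
\[
\Psi(\vx,\vy)=\|\vx\|_1^2-2\tau_2(\vy)\langle\vy,\vx\rangle+\|\vy\|_1^2
=\big(\tau_2(\vx)-\tau_2(\vy)\big)\|\vx\|_2^2+\tau_2(\vy)\|\vx-\vy\|_2^2 .
\]
Then $\Psi(\vy,\vy)=0$, and $\vx^{(k)}$ minimizes $\Psi(\cdot,\vx^{(k-1)})$ over $S$.

Item (i): The inequality $\Psi(\vx^{(k)},\vx^{(k-1)})\le0$ reads $\alpha^{(k-1)}d_k^2\le(\alpha^{(k-1)}-\alpha^{(k)})\|\vx^{(k)}\|_2^2$. Since $\tau_2\ge1$, the claims follow.

Item (ii): Let $\vx^{(k)}\to\vz$ and $\vx\in S$. Passing to the limit in $\Psi(\vx,\vx^{(k-1)})\ge\Psi(\vx^{(k)},\vx^{(k-1)})$ gives $\Psi(\vx,\vz)\ge0$. This means $G(\vx)-G(\vz)\ge-\alpha\|\vx-\vz\|_2^2/\|\vx\|_2^2$, which implies \eqref{eq:stationary}.
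\end{proof}

\section{The $\tau_2$-Model on a Fixed Sign Pattern}\label{sec:pattern}

If some $r_k$ is zero, then \eqref{eq:descent} shows that the iterates are eventually constant. \emph{Throughout this section we assume that $r_k>0$ for all $k$.}

Divide the indices $k\ge1$ into finitely many \emph{classes} according to the value of $\sgn(\vx^{(k)})$. Fix an infinite class $K$, with sign pattern $\vs$. Let $V$ be the space of vectors supported in $\supp(\vs)$, and let $\mP$ be the orthogonal projection onto $V$. Define two quadratic functions on $V$ by
\[
p(\vx)=\langle\vs,\vx\rangle^2-\alpha\|\vx\|_2^2,\qquad q(\vx)=\|\mA\vx-\vb\|_2^2-\epsilon^2 .
\]
All gradients below are taken in $V$.

For $k\in K$, we have $\|\vx\|_1=\langle\vs,\vx\rangle$ for all $\vx\in V$ near $\vx^{(k)}$. Hence the objective of \eqref{scheme}, restricted to $V$, is smooth near $\vx^{(k)}$. Its gradient at that point is $\nabla p(\vx^{(k)})-\ve_k$, where
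\begin{equation}\label{eq:error}
\ve_k=2\mP\big(\alpha^{(k-1)}\vx^{(k-1)}-\alpha\vx^{(k)}\big),\qquad
\|\ve_k\|_2\le2\alpha d_k+2Mr_{k-1}\to0 .
\end{equation}
The index $k-1$ need not belong to $K$.

Let $\vz$ be a cluster point of $\{\vx^{(k)}\}_{k\in K}$, and let $\vy$ be a term or a cluster point of the same subsequence. Then $\langle\vs,\vy\rangle=\|\vy\|_1$ and $\langle\vs,\vz\rangle=\|\vz\|_1=\sqrt\alpha\,\|\vz\|_2$. Since $\nabla p(\vz)=2\langle\vs,\vz\rangle\vs-2\alpha\vz$, we obtain $p(\vz)=0$ and
\begin{equation}\label{eq:key}
\langle\nabla p(\vz),\vy-\vz\rangle=2\sqrt{\alpha\,\tau_2(\vy)}\,\|\vy\|_2\|\vz\|_2-2\alpha\langle\vy,\vz\rangle .
\end{equation}
We use this identity twice, first with $\vy$ an iterate and then with $\vy$ a second cluster point.

\subsection{The Multiplier at a Cluster Point}

We recall the Lagrange multiplier rule. If $f$ and $q$ are continuously differentiable near $\vx$, the point $\vx$ is a local minimizer of $f$ on $\{q=0\}$, and $\nabla q(\vx)\ne\vzero$, then $\nabla f(\vx)$ is a multiple of $\nabla q(\vx)$.

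\begin{lemma}\label{lem:multiplier}
Suppose that $\vx^{(k)}\to\vz$ along an infinite set $K'\subset K$. Then $\epsilon>0$, and there are numbers $\mu_k$, converging along $K'$ to some $\mu$, such that for all large $k\in K'$
\begin{equation}\label{eq:lagrange}
q(\vx^{(k)})=0,\qquad \nabla p(\vx^{(k)})+\mu_k\nabla q(\vx^{(k)})=\ve_k .
\end{equation}
In particular, $q(\vz)=0$ and $\nabla p(\vz)+\mu\nabla q(\vz)=\vzero$.
\end{lemma}

\begin{proof}
Fix $j\in K$ and put $\vh=\vx^{(j)}-\vz$. Since $\tau_2(\vx^{(j)})>\alpha$, identity \eqref{eq:key} and the Cauchy--Schwarz inequality give $\langle\nabla p(\vz),\vh\rangle>0$. So $\langle\nabla p(\vx^{(k)})-\ve_k,\vh\rangle>0$ for all large $k\in K'$. For these $k$, the vector $-\vh$ is a descent direction for \eqref{scheme} at its minimizer, and therefore $\vx^{(k)}-t\vh\notin S$ for all small $t>0$. This forces
\[
q(\vx^{(k)})=0\qquad\text{and}\qquad\mA\vh\ne\vzero .
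\]
As $\vh$ is a difference of two points of $S$, the second relation shows that $\epsilon>0$.

The first relation gives $q(\vz)=0$, so $0\ge q(\vx^{(j)})=\langle\nabla q(\vz),\vh\rangle+\|\mA\vh\|_2^2$. Hence $\nabla q(\vz)\ne\vzero$, and the multiplier rule yields \eqref{eq:lagrange} for large $k\in K'$. The numbers $\mu_k$ converge because $\mu_k\nabla q(\vx^{(k)})\to-\nabla p(\vz)$ and $\nabla q(\vx^{(k)})\to\nabla q(\vz)\ne\vzero$.
\end{proof}

\subsection{Two Cluster Points Force Summable Steps}

The next lemma takes the place of the KL inequality.

\begin{lemma}\label{lem:dichotomy}
If $\{\vx^{(k)}\}_{k\in K}$ does not converge, then $\sum_{k\in K}d_k<\infty$.
\end{lemma}

\begin{proof}
It suffices to find $\theta<1$ such that $r_k\le\theta r_{k-1}$ for all large $k\in K$. Indeed, large consecutive elements $k<k'$ of $K$ then satisfy $r_{k'-1}\le r_k\le\theta r_{k-1}$. The bounds $d_k\le M\sqrt{r_{k-1}}$ from \eqref{eq:descent} thus decrease geometrically as $k$ runs through $K$.

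Suppose that there is no such $\theta$. Then $r_k/r_{k-1}\to1$ and $\vx^{(k)}\to\vz$ along some infinite set $K'\subset K$. By hypothesis, $\{\vx^{(k)}\}_{k\in K}$ has another cluster point $\vz'\ne\vz$. Let $\mu$ and $\mu'$ be the multipliers of $\vz$ and $\vz'$ from Lemma~\ref{lem:multiplier}, and put $\vw=\vz'-\vz$.

We first show that $\mu=\mu'$. From $q(\vz)=q(\vz')=0$ we get $\langle\nabla q(\vz),\vw\rangle=-\|\mA\vw\|_2^2$. Taking the inner product of $\nabla p(\vz)+\mu\nabla q(\vz)=\vzero$ with $\vw$ and using \eqref{eq:key}, we find
\begin{equation}\label{eq:symmetric}
\mu\|\mA\vw\|_2^2=2\alpha\big(\|\vz\|_2\|\vz'\|_2-\langle\vz,\vz'\rangle\big).
\end{equation}
If $\mA\vw=\vzero$, then \eqref{eq:symmetric} makes $\vz'$ parallel to $\vz$, so $\vw$ is a nonzero multiple of $\vz$. This gives $\mA\vz=\vzero$ and $q(\vz)=\|\vb\|_2^2-\epsilon^2\ne0$, which is false. Hence $\mA\vw\ne\vzero$. Exchanging $\vz$ and $\vz'$ in \eqref{eq:symmetric} now shows that $\mu=\mu'$.

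The quadratic function $L=p+\mu q$ therefore satisfies $L(\vz)=0$ and $\nabla L(\vz)=\nabla L(\vz')=\vzero$. If $\mH$ is its Hessian, then $\nabla L(\vx)=\mH(\vx-\vz)$ and $\mH\vw=\vzero$. Since $\mH$ is symmetric and $\mH\mH^\dagger\mH=\mH$, for all $\vx\in V$ we have
\begin{equation}\label{eq:quadratic}
\langle\nabla L(\vx),\vw\rangle=0,\qquad L(\vx)=\tfrac12\langle\nabla L(\vx),\mH^\dagger\nabla L(\vx)\rangle .
\end{equation}

Now let $k\to\infty$ in $K'$. By \eqref{eq:lagrange},
\[
\nabla L(\vx^{(k)})=\ve_k+(\mu-\mu_k)\nabla q(\vx^{(k)}).
\]
The left side is orthogonal to $\vw$, while $\langle\nabla q(\vx^{(k)}),\vw\rangle\to-\|\mA\vw\|_2^2\ne0$. Thus $\mu-\mu_k=O(\|\ve_k\|_2)$, and so $\nabla L(\vx^{(k)})=O(\|\ve_k\|_2)$. Using $q(\vx^{(k)})=0$, and then \eqref{eq:quadratic}, \eqref{eq:error} and \eqref{eq:descent}, we obtain
\[
r_k\|\vx^{(k)}\|_2^2=p(\vx^{(k)})=L(\vx^{(k)})=O(\|\ve_k\|_2^2)=O\big(r_{k-1}-r_k+r_{k-1}^2\big).
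\]
After division by $r_{k-1}$, the left side tends to $\|\vz\|_2^2>0$ and the right side tends to $0$. This is a contradiction.
\end{proof}

Comparing two stationary points through their multipliers, as in \eqref{eq:symmetric}, is a classical device for quadratically constrained least squares; see \cite{Gander}. The second identity in \eqref{eq:quadratic} is the usual proof of the \L{}ojasiewicz inequality for a quadratic function.

\section{Convergence}\label{sec:convergence}

We can now prove \cite[Theorem~2]{JPST}, together with a stronger conclusion for noiseless data.

\begin{theorem}\label{thm:main}
Let $\{\vx^{(k)}\}$ be a bounded sequence generated by \eqref{scheme}. Then it converges to a stationary point of $G$. If $\epsilon=0$, it is eventually constant.
\end{theorem}

\begin{proof}
If some $r_k$ is zero, the sequence is eventually constant by \eqref{eq:descent}. This must happen when $\epsilon=0$: otherwise Lemma~\ref{lem:multiplier}, applied to a convergent subsequence within an infinite class, would give $\epsilon>0$. By Lemma~\ref{lem:descent}(ii), it remains to prove convergence when all $r_k$ are positive.

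Let $J$ be the union of the classes over which $d_k$ is summable. There are finitely many classes, so $\sum_{k\in J}d_k<\infty$. If $J$ contains every $k\ge1$, the sequence is Cauchy. Otherwise the remaining classes are infinite, and by Lemma~\ref{lem:dichotomy} the iterates converge along each of them. Let $E$ be the finite set of their limits. For large $k$, let $j=j(k)$ be the largest index $j\le k$ outside $J$. Then $j(k)\to\infty$, and
\[
\dist(\vx^{(k)},E)\le\dist(\vx^{(j)},E)+\sum_{i\in J,\ i>j}d_i\longrightarrow0 .
\]
Since $E$ is finite and $d_k\to0$, the point of $E$ nearest to $\vx^{(k)}$ is eventually independent of $k$. The sequence converges to that point.
\end{proof}

The last step is Ostrowski's familiar observation about sequences whose steps tend to zero \cite{Ostrowski}.

We add two comments on the assumption $\epsilon<\|\vb\|_2$, which we took over from \cite{JPST}. Neither is needed for the theorem.

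First, the argument also covers $\epsilon>\|\vb\|_2$ if $\vx^{(0)}\ne\vzero$. We used the assumption only to know that $\epsilon\ne\|\vb\|_2$ and that the iterates stay away from the origin. When $\epsilon>\|\vb\|_2$, the origin is interior to $S$. An iterate interior to $S$ minimizes the convex objective of \eqref{scheme} over $\R^n$, so it satisfies $\|\vx^{(k)}\|_1=\alpha^{(k-1)}\|\vx^{(k-1)}\|_\infty\ge\|\vx^{(k-1)}\|_1$. Hence the iterates again stay away from the origin.

Second, the conclusion can fail when $\epsilon=\|\vb\|_2$. Take $\mA$ to be the $2\times2$ identity and $\vb=(-1,4)^\top$. The polar angles $\phi$ of the nonzero points of the disc $S$ fill the interval $(\phi_0,\phi_0+\pi)$, where $\phi_0=\arctan(1/4)<\pi/8$, and $\tau_2=1+|\sin2\phi|$. The inequality $\Psi(\vx^{(k)},\vx^{(k-1)})\le0$ gives $\vx^{(k)}\ne\vzero$ and $d_k^2\le\|\vx^{(k)}\|_2^2/2$, so each step changes $\phi$ by at most $\pi/4$. Since $\tau_2$ does not increase, a sequence that starts with $\phi<\pi/8$ keeps this property. No nonzero feasible point with $\phi\le\pi/8$ is stationary, because $\tau_2$ is smooth there and has a negative derivative toward any feasible point of smaller angle.

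\section{Conclusion}\label{sec:conclusion}

The convergence theorem for the $\tau_2$-model follows from the descent estimate and the identity \eqref{eq:key}, applied one sign pattern at a time. The proof needs no semialgebraic geometry, abstract descent theorem, subdifferential calculus or Lipschitz bound for $\tau_2(\vx)\vx$. For $\epsilon=0$, the first paragraph of the proof of Lemma~\ref{lem:multiplier} already gives finite termination.

For $\epsilon>0$, the KL method also yields $\sum_kd_k<\infty$. This is not part of the statement in \cite{JPST}, and our argument does not give it, since we never estimate the steps of a class that converges. It would be interesting to bound the number of iterations in the noiseless case, and to see whether the same argument applies to other powers of the $\ell_1/\ell_2$ ratio.

\end{document}
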